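# Re-Tuning the Step Size Along the Trajectory: A Sharp Threshold for the Unroll Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yuan, Wu and Ge showed that meta-gradient descent finds the step size that minimizes a quadratic loss after $t$ unrolled steps from a fixed initialization. We ask what happens when this tuner is reused during training: tune with unroll length $t$, take $T$ steps with the result, and tune again from the new point. The answer has a sharp threshold that does not depend on the dimension or the spectrum. If $T\le 2t-2$, the learned step size always converges to $2/(L+\alpha)$, where $L$ and $\alpha$ are the extreme eigenvalues, and re-tuning does not improve the asymptotic rate. If $T=2t-1$, the step size converges to a cycle of length at most two, which extends Akaike's theorem from exact line search to every unroll length. If $T\ge 2t$, almost every trajectory converges strictly faster than with any constant step size, and its rate has a bound that does not involve the largest $j$ eigenvalues whenever $2T>(j+1)(2t-1)$. We also show that re-tuned periodic schedules converge to the minimax schedule when $t\ge2$ and $T\le t$.

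## 1 Introduction

The learning-to-learn approach chooses the parameters of an optimizer by minimizing a meta-objective defined on an unrolled trajectory. Wang et al. (2021) analyzed it for the step size of gradient descent on a quadratic. They proved that the logarithm of the loss after $t$ steps has a unique minimizer, and that meta-gradient descent converges to it.

In that analysis every unroll starts from the same point. In practice, including in their MNIST experiment, a long trajectory is cut into segments and the optimizer is updated between segments. This creates feedback. The current step size removes some eigendirections faster than others, and the next step size is tuned on what remains.

This paper studies the feedback in the model of Wang et al., with each tuning problem solved exactly. Does the learned step size settle down? Is re-tuning better than using one good step size throughout? One might expect a longer unroll to help. We show that re-tuning with a long unroll always gives the rate of a constant step size, while re-tuning with a short unroll is almost always faster.

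### 1.1 Our Results

Let $t$ be the unroll length and $T$ the number of steps taken between two tunings. The first result covers unrolls longer than $T/2$.

**Theorem 1** (Informal version of Theorem 3 and Theorem 4). *If $T\le 2t-2$, the learned step size converges to $2/(L+\alpha)$. If $T=2t-1$, it approaches a cycle $(\eta,\eta')$ with $1/\eta+1/\eta'=L+\alpha$. If a periodic schedule is tuned over $t\ge2$ periods and used for $T\le t$ periods, it converges to the minimax schedule of the spectrum.*

Take the natural choice $T=t$. For $t=1$ this is exact line search, whose worst-case rate is $(L-\alpha)/(L+\alpha)$. For every $t\ge2$, that worst-case rate becomes the actual rate.

The second result covers all remaining pairs $(t,T)$.

**Theorem 2** (Informal version of Theorem 5). *Let $T\ge 2t$. From almost every initialization, re-tuning is strictly faster than every constant step size. If $2T>(j+1)(2t-1)$, the asymptotic number of steps per digit of accuracy is $O\big(\frac{\lambda_{j+1}}{\alpha}\log d\big)$. Here $\lambda_{j+1}$ is the $(j+1)$-th largest of the $d$ distinct eigenvalues, and the hidden constant depends only on $t,T,j$.*

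For example, let $t=5$ and let $L$ grow while the other eigenvalues stay fixed. With $T=8$ the rate tends to $1$. With $T=10$ it stays bounded away from $1$.

### 1.2 Related Work

**Learned optimizers and the unroll length.** Wu et al. (2018) showed that short unrolls bias the learned step size on noisy quadratics. Metz et al. (2019) studied truncation bias and exploding meta-gradients. Wang et al. (2021) gave the guarantee for a single tuning problem, which we take as our starting point.

**Exact line search.** For $t=T=1$, the two-cycle is the theorem of Akaike (1959). Forsythe (1968) studied the version with several step sizes, and Pronzato et al. (2006) treated line search in other norms. In those line searches the reciprocal step size is a weighted mean of the eigenvalues. For $t\ge2$ it is a root of a polynomial of degree $2t-1$, and we use a different monotone quantity, built from one-sided means. Our result on schedules is close in spirit to the reweighting algorithm of Lawson (1961) for minimax approximation.

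**Reusing a step size.** For $t=1$ and $T\ge2$, the method is cyclic steepest descent (Friedlander et al., 1999; Dai, 2003). Dai and Fletcher (2005) predicted superlinear convergence when $2T>d$. Gu (2026a) proved doubly exponential convergence from almost every point in that range, and Li and Wang (2026) described the case $d=2$ completely. Part 4 of Theorem 5 is Gu's theorem when $t=1$. As far as we know, the idea of bounding volumes of preimages should also be credited to that paper.

Gu (2026b) suggests that fast convergence in low dimension may explain the gains observed in high dimension. Parts 2 and 3 of Theorem 5 prove such gains for arbitrarily large $d$, and we know of no published version of them even for $t=1$. For the related Barzilai–Borwein method, Yang and Yuan (2026) determined the worst-case asymptotic rate, which is the analogue of Part 1. Lemma 4 uses the induction over eigenvalues of Raydan (1993) and Li and Sun (2021).

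## 2 Preliminaries

### 2.1 Notations

Let $f(w)=\frac12w^\top Hw$ with $H$ positive definite. Its distinct eigenvalues, of any multiplicities, are $L=\lambda_1>\dots>\lambda_d=\alpha$ with $d\ge2$. We write $\Lambda$ for this set, $\Pi_\lambda$ for the spectral projections, and $D=L-\alpha$.

A point $w_0$ is *admissible* if $\Pi_Lw_0\neq0$ and $\Pi_\alpha w_0\ne0$. This corresponds to the assumption $c_{\min}>0$ of Wang et al. For a nonnegative measure $\mu$ on $\Lambda$, $|\mu|$ is its total mass. The letter $C$ denotes constants that depend only on $H,t,T$. "Almost every" refers to Lebesgue measure.

### 2.2 Re-tuning Framework

Fix integers $t,T\ge1$. Round $k\ge0$ computes

$$\eta_k=\arg\min_\eta\ \frac1t\log f\big((I-\eta H)^tw_k\big),\qquad w_{k+1}=(I-\eta_kH)^Tw_k .$$

We measure progress per step taken, without charging for the tuning:

$$\rho(w_0)=\limsup_{k\to\infty}\|w_k\|^{1/(Tk)} .$$

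From an admissible point, the best constant step size is $2/(L+\alpha)$. Its rate is $\rho_*=(L-\alpha)/(L+\alpha)$.

Throughout we put

$$a=2t-1,\qquad b=2T,\qquad c=b-a,\qquad J=\frac ca=\frac{2T}{2t-1}-1 .$$

Both $a$ and $c$ are odd. For a nonzero measure $\mu$, let $z=z(\mu)$ be the unique solution of

$$\sum_\lambda\mu(\lambda)(\lambda-z)^a=0. \tag{1}$$

Define

$$\Phi(\mu)(\lambda)=(\lambda-z)^b\mu(\lambda),\qquad V(\mu)=\sum_{\lambda<z}\mu(\lambda)|\lambda-z|^a=\sum_{\lambda>z}\mu(\lambda)|\lambda-z|^a .$$

Let $p_k(\lambda)=\|\Pi_\lambda Hw_k\|^2$ and $z_k=1/\eta_k$. Setting the meta-gradient to zero gives

$$z_k=z(p_k),\qquad p_{k+1}=z_k^{-b}\,\Phi(p_k). \tag{2}$$

If $w_k$ is admissible, then $\alpha<z_k<L$, so $w_{k+1}$ is admissible too.

## 3 Locking and Oscillation for Long Unrolls

The threshold is already visible when $d=2$. For $u_k=\log(p_k(L)/p_k(\alpha))$, equations (1) and (2) give $u_{k+1}=-Ju_k$. This recursion contracts, has period two, or expands, according as $T$ is below, equal to, or above $2t-1$. In the first two cases the same conclusion holds globally in every dimension.

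**Theorem 3.** *Let $w_0$ be admissible.*

1. *If $T\le2t-2$, then $\eta_k\to2/(L+\alpha)$ and $\rho(w_0)=\rho_*$.*
2. *If $T=2t-1$, then $\eta_{2k}\to\eta$ and $\eta_{2k+1}\to\eta'$, where $1/\eta+1/\eta'=L+\alpha$. Moreover, $p_k(\lambda)/|p_k|\to0$ for every $\lambda\notin\{\alpha,L\}$.*

The limit in Part 1 is the minimax step size. Richer learned optimizers behave in the same way. Consider a schedule of $s$ step sizes applied cyclically, and identify it with the polynomial $P(\lambda)=\prod_{i=1}^s(1-\eta^{(i)}\lambda)$. In round $k$, choose the schedule $P_k$ that minimizes $f(P(H)^tw_k)$, and set $w_{k+1}=P_k(H)^Tw_k$.

**Theorem 4.** *Let $t\ge2$ and $T\le t$. Suppose $w_0$ has nonzero components in at least $s+1$ eigenspaces, and let $S=\{\lambda:\Pi_\lambda w_k\neq0\text{ for all }k\}$. Then $P_k$ converges to the unique minimizer of $\max_{\lambda\in S}|P(\lambda)|$ among real polynomials of degree at most $s$ with $P(0)=1$.*

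An eigenvalue present in $w_0$ is missing from $S$ only if some learned step size equals its reciprocal exactly. Both theorems are proved in Appendix A.

### 3.1 Proof Sketch of Theorem 3

When $t\ge2$ and $T\le t$, we apply Theorem 4, whose proof rests on Hölder's inequality. That argument does not extend to $T>t$. For the rest of the range we use the one-sided means

$$m^\pm(\mu)=\frac1{V(\mu)}\sum_{\pm(\lambda-z)>0}\mu(\lambda)|\lambda-z|^{a+1},\qquad z=z(\mu),$$

and the *margin* $\underline m(\mu)=\min(m^+(\mu),m^-(\mu))$. These are unchanged by rescaling $\mu$. They lie in $(0,D]$ whenever $\mu$ has at least two atoms.

**Lemma 1.** *Assume $t\le T\le 2t-1$, that is, $1\le c\le a$. Let $\mu$ have at least two atoms, and put $\mu'=\Phi(\mu)$ and $\delta=z(\mu')-z(\mu)$. If $\delta\ge0$ and $m=m^-(\mu)$, then*

$$V(\mu')\ge m^bV(\mu),\qquad m^+(\mu')\ge m\Big(1+\frac\delta m\Big)^{(a-c)/b},\qquad m^-(\mu')\ge m+\min\Big(\frac\delta2,\frac{m^2}\delta\Big),$$

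*where the minimum is $0$ if $\delta=0$. If $\delta\le0$, the same holds with $|\delta|$ in place of $\delta$ and the signs $\pm$ exchanged. In particular $\underline m(\mu')\ge\underline m(\mu)$. Equality implies that $\mu'$ has exactly two atoms.*

Below the threshold we have $c<a$, so the margin increases by a fixed multiple of $|z_{k+1}-z_k|$. The margin is bounded, so $z_k$ converges. At the threshold we have $c=a$, and the equality case identifies the limit points.

## 4 Acceleration for Short Unrolls

**Theorem 5.** *Let $T\ge2t$, so that $J>1$.*

1. *Every admissible $w_0$ has $\rho(w_0)\le\rho_*$.*
2. *There is $\rho_1<\rho_*$, depending only on $H,t,T$, such that $\rho(w_0)\le\rho_1$ for almost every $w_0$.*
3. *If $J\le d-1$ and $j$ is an integer with $1\le j<J$, then for almost every $w_0$,*
$$\rho(w_0)\le\Big(1-\frac{\alpha}{\lambda_{j+1}}\Big)^{\varepsilon},\qquad \varepsilon=\frac{J-j}{2J\log\frac{2d}{J-j}} .$$
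4. *If $J>d-1$, there is $\gamma>0$ such that, for almost every $w_0$, $\|w_k\|\le\exp(-e^{\gamma k})$ for all large $k$.*

The bound in Part 3 does not involve $\lambda_1,\dots,\lambda_j$, although the time needed to reach this rate may depend on them and on $w_0$. If $J\ge2$ and $j=\lfloor J/2\rfloor$, then $\varepsilon\ge1/(4\log(4d/J))$.

A null set must be excluded in Parts 2–4. If $p_0$ has equal masses at $\alpha$ and $L$ and no other mass, then $\eta_k=2/(L+\alpha)$ for all $k$.

### 4.1 Proof Sketch of Theorem 5

Represent a measure with full support, up to scaling, by $u\in\mathbb R^{d-1}$ with $u^{(i)}=\log(\mu(\lambda_i)/\mu(\lambda_d))$. Let $u_k$ represent $p_k$. Define the cells

$$U_i=\{u:\lambda_{i+1}<z(u)<\lambda_i\},\qquad 1\le i\le d-1 .$$

**Lemma 2.** *Let $T\ge t$. The cells cover $\mathbb R^{d-1}$ up to a null set. On each cell $\Phi$ is smooth and injective, and its Jacobian determinant is the constant $-J$.*

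Since $\Phi$ expands volume, few initializations can follow a prescribed sequence of cells and stay in a bounded region. A typical trajectory therefore avoids any small family of such sequences, unless it converges extremely fast.

**Lemma 3.** *Let $T\ge2t$. Let $\mathcal A$ be a finite partition of $\bigcup_iU_i$ into Borel sets on each of which $\Phi$ is injective. Let $\omega_k\in\mathcal A^k$ list the sets containing $u_0,\dots,u_{k-1}$. Suppose $W_k\subset\mathcal A^k$ and $|W_k|\le K^k$ for some $K<J$. Then there is $\gamma>0$ such that, for almost every $w_0$ and all large $k$,*

$$\omega_k\notin W_k\qquad\text{or}\qquad\|w_k\|\le\exp(-e^{\gamma k}).$$

There are only $j^k$ sequences that stay in the top $j$ cells. When $j<J$, a positive fraction of the rounds must therefore use a step size larger than $1/\lambda_{j+1}$. The next lemma turns these long steps into progress.

**Lemma 4.** *Let $T\ge t$, let $w_0$ be admissible and let $\theta>\alpha$. Let $N_k$ be the number of rounds $\tau<k$ with $z_\tau<\theta$. Then $|p_k|\,(1-\alpha/\theta)^{-bN_k}$ is bounded in $k$.*

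For Parts 1 and 2, we compare pairs of eigenvalues $l<r$ through

$$G_k^{l,r}=p_k(l)^{r/(l+r)}\,p_k(r)^{l/(l+r)} .$$

If $l<z_k<r$, then $G^{l,r}_{k+1}=\psi_{l,r}(z_k)^b\,G^{l,r}_k$, where

$$\psi_{l,r}(z)=\Big(1-\frac lz\Big)^{\frac r{l+r}}\Big(\frac rz-1\Big)^{\frac l{l+r}}\le\frac{r-l}{r+l}. \tag{3}$$

This is the weighted AM–GM inequality, and equality holds only at $z=(l+r)/2$. Let $\rho_\circ<\rho_*$ be the largest value of $(r-l)/(r+l)$ over pairs other than $(\alpha,L)$, with $\rho_\circ=0$ if $d=2$.

**Lemma 5.** *Let $T\ge t$, let $w_0$ be admissible, and put $\rho_G=\limsup_k(G_k^{\alpha,L})^{1/(bk)}$. Then $\rho(w_0)\le\max(\rho_G,\rho_\circ)$.*

The complete proofs are in Appendix B.

## 5 Conclusions

Repeated tuning of the step size on a quadratic changes behavior exactly at $T=2t-1$. Below this value the tuner converges to the minimax constant step size. At this value it approaches a cycle of length at most two. Above it, almost every trajectory beats every constant step size, at a rate bounded independently of the largest eigenvalues.

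These results are asymptotic, and they assume exact gradients and exact tuning. We have not shown that the condition $j<J$ or the logarithm in Theorem 5 is necessary. It also remains open what happens when only one meta-gradient step is taken per round.

## A Proofs for Section 3: locking and oscillation

We use the following standard fact twice.

**Fact.** A bounded sequence in a finite-dimensional space converges if it has finitely many limit points and its increments tend to zero.

### A.1 Periodic schedules

**Proof of Theorem 4.** Let $n=2t\ge4$, so that $b\le n$. Let $\mathcal P$ be the set of real polynomials of degree at most $s$ with $P(0)=1$. Let $\nu_k$ be the probability measure proportional to $\lambda\|\Pi_\lambda w_k\|^2$, and write $\|\cdot\|_{q,\nu}$ for the $L^q(\nu)$ norm. The tuner minimizes $\|P\|_{n,\nu_k}$, and $\nu_{k+1}\propto P_k^b\nu_k$.

*The iteration is well defined.* Any minimizer $P$ of $\|\cdot\|_{n,\nu}$ over $\mathcal P$ satisfies

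$$\int P^{n-1}Q\,d\nu=\int P^n\,d\nu\qquad\text{for all }Q\in\mathcal P. \tag{4}$$

If the minimum is positive, then $P$ has $s$ sign changes along the atoms of $\nu$. Otherwise some polynomial $Q_0$ of degree at most $s-1$ has the sign of $P$ at every atom where $P\ne0$, and $Q=P+\lambda Q_0$ violates (4).

Suppose $\nu$ has at least $s+1$ atoms. Then $\|\cdot\|_{n,\nu}$ is a strictly convex norm on polynomials of degree at most $s$, so the minimizer is unique and the minimum is positive. The minimizer thus has $s$ roots in $(\alpha,L)$, which makes it a schedule, and it is nonzero on at least $s+1$ atoms. By induction, every $P_k$ is the unique minimizer over all of $\mathcal P$. The location of the roots also shows that the sequence $P_k$ is bounded.

*Monotonicity.* Put $R_k=\|P_k\|_{n,\nu_k}\le1$, $\sigma=n-1-b/n>0$ and $q=\sigma n/(n-1)<n$. By (4) with $Q=P_{k+1}$ and Hölder's inequality,

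$$R_k^n\le\int|P_k|^{\sigma}\cdot|P_k|^{b/n}|P_{k+1}|\,d\nu_k\le\|P_k\|_{q,\nu_k}^{\sigma}\,\|P_k\|_{b,\nu_k}^{b/n}\,R_{k+1}.$$

Since $b\le n$, we have $\|P_k\|_{b,\nu_k}\le R_k$. Hence

$$\frac{R_{k+1}}{R_k}\ge\Big(\frac{R_k}{\|P_k\|_{q,\nu_k}}\Big)^{\sigma}\ge1 .$$

So $R_k$ increases to some $R>0$, and $\|P_k\|_{q,\nu_k}\to R$.

*Convergence.* Let $(\nu,P,P')$ be a limit point of $(\nu_k,P_k,P_{k+1})$. Then $\|P\|_{q,\nu}=\|P\|_{n,\nu}=R$, so $|P|=R$ on the atoms of $\nu$. Also, $P$ minimizes $\|\cdot\|_{n,\nu}$ over $\mathcal P$. By the sign-change property, $\nu$ has at least $s+1$ atoms. The values $\pm R$ on these atoms determine $P$, so only finitely many $P$ can occur.

Along the same subsequence, $\nu_{k+1}\to\nu$, because $|P|$ is constant on the atoms. Thus $P'$ minimizes the same norm as $P$, and $P'=P$. It follows that $P_{k+1}-P_k\to0$. By the Fact, $P_k\to P$. The description of the limit points also gives $\|P_k\|_{b,\nu_k}\to R$.

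*The limit.* For $\lambda\in S$, the ratio $\nu_{k+1}(\lambda)/\nu_k(\lambda)$ tends to $(|P(\lambda)|/R)^b$. Since $\nu_k(\lambda)\le1$, we get $|P|\le R$ on $S$. A limit measure $\nu$ is supported in $S$. Hence any $Q\in\mathcal P$ with $\max_S|Q|\le R$ has $\|Q\|_{n,\nu}\le R$, and so equals $P$. ∎

### A.2 Monotonicity of the margin

**Proof of Lemma 1.** The definitions are symmetric under reflection of the real line, so assume $\delta\ge0$. Write $z,V$ for the quantities of $\mu$, and $z',V'$ for those of $\mu'$. Define two random variables:

- $X=z-\lambda$, where $\lambda<z$ has probability $\mu(\lambda)(z-\lambda)^a/V$;
- $Y=\lambda-z'$, where $\lambda>z'$ has probability $\mu'(\lambda)(\lambda-z')^a/V'$.

Then $\mathbb EX=m$ and $\mathbb EY=m^+(\mu')$. Put

$$\phi(x)=x^c(x+\delta)^a,\qquad g(x)=x^a(x+\delta)^c .$$

Both functions increase on $(0,\infty)$, and $\phi$ and $1/g$ are strictly convex there.

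*The right side.* Keeping only the atoms below $z$ in $V'$, and only the atoms above $z'$ in $V$, Jensen's inequality gives

$$V'\ge V\,\mathbb E\phi(X)\ge V\phi(m),\qquad V\ge\sum_{\lambda>z'}\mu(\lambda)(\lambda-z)^a=V'\,\mathbb E\frac1{g(Y)}\ge\frac{V'}{g(m^+(\mu'))}. \tag{5}$$

The first chain gives $V'\ge m^bV$. Together the two chains give

$$g(m^+(\mu'))\ge\frac{V'}V\ge\phi(m)=g(m)\Big(1+\frac\delta m\Big)^{a-c}\ge g(m). \tag{6}$$

Hence $m^+(\mu')\ge m$. Since $g(x)/x^b$ is nonincreasing, $g(m^+(\mu'))/g(m)\le(m^+(\mu')/m)^b$. This proves the bound on $m^+(\mu')$.

*The left side.* Let $h=\min(\delta/2,m^2/\delta)$ and $M=m+h$. We have

$$V'\,(m^-(\mu')-M)=\sum_{\lambda<z'}\mu(\lambda)(\lambda-z)^b(z'-\lambda)^a(z'-\lambda-M).$$

The atoms below $z$ contribute

$$V\,\mathbb E\big[\phi(X)(X-m+\delta-h)\big]\ge V(\delta-h)\,\mathbb E\phi(X)\ge V\frac\delta2\phi(m),$$

because $X$ and $\phi(X)$ have nonnegative covariance.

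For an atom in $(z,z')$, put $y=z'-\lambda\in(0,\delta)$. Its term is

$$\mu(\lambda)(\lambda-z)^a\cdot(y-M)\,y^a(\delta-y)^c .$$

The factors $\mu(\lambda)(\lambda-z)^a$ sum to at most $V$, and the term is negative only if $y<M$. Since $h^2\le m^2/2$, we have $M\le2m$. We also have $M\le m+\delta$ and $M\delta\le m(m+\delta)$. For $y<M$ it follows that

$$(M-y)y(\delta-y)\le\frac{M^2}4\delta\le\frac\delta2m(m+\delta),\qquad y(\delta-y)\le m(m+\delta),\qquad y\le m+\delta .$$

Raise these three bounds to the powers $1$, $c-1$ and $a-c$, and multiply. This gives

$$(M-y)\,y^a(\delta-y)^c\le\frac\delta2\phi(m).$$

So the atoms in $(z,z')$ contribute at least $-V\frac\delta2\phi(m)$, and $m^-(\mu')\ge M$.

*Equality.* Suppose $\underline m(\mu')=\underline m(\mu)$. If $\delta>0$, then $m^-(\mu')>m\geq\underline m(\mu)$, so $m^+(\mu')=\underline m(\mu)\le m$. If $\delta=0$, choose the orientation so that $m^+(\mu')\le m^-(\mu')$, and the same conclusion holds.

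All inequalities in (6), and hence in (5), are then equalities. By strict convexity $X$ and $Y$ are constant, and $\mu$ has no atom in $(z,z']$. Since $\Phi$ removes any atom at $z$, the measure $\mu'$ has exactly two atoms. ∎

### A.3 Convergence of the step sizes

**Proof of Theorem 3, Part 1.** Here $t\ge2$. If $T\le t$, apply Theorem 4 with $s=1$. Since $\alpha,L\in S$, the limit is $\eta=2/(L+\alpha)$.

Now let $t<T\le2t-2$, so that $1\le c<a$. Write $\underline m_k=\underline m(p_k)$. By Lemma 1, $\underline m_k$ is nondecreasing, so in every round $m\in[\underline m_0,D]$ and $|\delta|\le D$. For $\delta\ge0$,

$$m\Big(1+\frac\delta m\Big)^{(a-c)/b}-m\ge\frac{a-c}b\cdot\frac{m\delta}{m+\delta},\qquad\min\Big(\frac\delta2,\frac{m^2}\delta\Big)\ge\frac{\underline m_0^2}{2D^2}\,\delta .$$

Thus $\underline m_{k+1}-\underline m_k\ge\gamma|z_{k+1}-z_k|$ for some $\gamma>0$ independent of $k$. As $\underline m_k\le D$, the sequence $z_k$ has a limit $z_\infty$.

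Suppose $z_\infty<(L+\alpha)/2$. Then $L$ is strictly farther from $z_\infty$ than every other eigenvalue. By (2), $p_k(\lambda)/p_k(L)\to0$ for all $\lambda\ne L$. Equation (1) then forces $z_\infty=L$, a contradiction. The case $z_\infty>(L+\alpha)/2$ is symmetric.

So $\eta_k\to2/(L+\alpha)$ in all cases. Both $\|I-\eta_kH\|$ and $1-\eta_k\alpha$ tend to $\rho_*$, which gives $\rho(w_0)=\rho_*$. ∎

**Proof of Theorem 3, Part 2.** Let $\mu_k=p_k/|p_k|$, and let $\bar\Phi$ be $\Phi$ followed by normalization. The margins $\underline m_k=\underline m(\mu_k)$ increase to a limit $m_\infty$.

We have $|\Phi(\mu)|\le2D^cV(\mu)$. With Lemma 1, this gives $V(\mu_k)\ge\underline m_0^b/(2D^c)$ for $k\ge1$. The functions $z$ and $V$ are continuous on the probability simplex. The measures satisfying this lower bound therefore form a compact set, on which $\bar\Phi$ and $\underline m$ are continuous.

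Let $\nu$ be a limit point of $\mu_k$. Passing to a further subsequence, $\nu=\bar\Phi(\tilde\nu)$ for another limit point $\tilde\nu$. Both have margin $m_\infty$, so by Lemma 1, $\nu$ has exactly two atoms $l<r$. Then $z=z(\nu)$ is $l+m_\infty$ or $r-m_\infty$, and

$$\frac{\nu(r)}{\nu(l)}=\Big(\frac{z-l}{r-z}\Big)^a .$$

So there are finitely many limit points.

Since $b=2a$, the map $\bar\Phi$ inverts this ratio. Hence $\bar\Phi^2(\nu)=\nu$ and $z(\bar\Phi(\nu))=l+r-z$. This holds at every limit point, so $\mu_{k+2}-\mu_k\to0$. By the Fact, $\mu_{2k}$ converges to one such $\nu$. Therefore $z_{2k}\to z$ and $z_{2k+1}\to z':=l+r-z$.

If $r<L$, then $|(\lambda-z)(\lambda-z')|$ is larger at $L$ than at $r$. This gives $\mu_{2k}(L)/\mu_{2k}(r)\to\infty$, contradicting $\nu(r)>0$. So $r=L$, and likewise $l=\alpha$. ∎

## B Proofs for Section 4: acceleration

For $T\ge t$ we have $c\ge1$ and $|\Phi(\mu)|\le2D^cV(\mu)$. Together with (2), this gives

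$$|p_{k+1}|\le C\min\Big(\max_{\lambda<z_k}p_k(\lambda),\ \max_{\lambda>z_k}p_k(\lambda)\Big),\qquad p_{k+1}(\lambda)\le Cp_k(\lambda). \tag{7}$$

Also $\rho(w_0)=\limsup_k|p_k|^{1/(bk)}<\infty$.

### B.1 Volume expansion

**Proof of Lemma 2.** For $1<i<d$, define

$$\ell_i(u)=\log\frac{\sum_{\lambda>\lambda_i}\mu(\lambda)|\lambda-\lambda_i|^a}{\sum_{\lambda<\lambda_i}\mu(\lambda)|\lambda-\lambda_i|^a}.$$

Adding $x$ to each of the first $i-1$ coordinates of $u$ adds $x$ to $\ell_i$. By Fubini's theorem,

$$\operatorname{vol}\{\|u\|_\infty\le R,\ |\ell_i(u)|\le\delta\}\le CR^{d-2}\delta. \tag{8}$$

Since $z(u)=\lambda_i$ exactly when $\ell_i(u)=0$, the complement of the cells is null.

If $\mu'=\Phi(\mu)$ and $z=z(\mu)\notin\Lambda$, then (1) reads

$$\sum_\lambda\mu'(\lambda)(\lambda-z)^{-c}=0. \tag{9}$$

Because $c$ is odd and positive, the left side increases strictly between consecutive eigenvalues. So $\mu'$ and the cell determine $z$, and hence $\mu$.

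Write $e_i=\lambda_i-z$ and $\mu_i=\mu(\lambda_i)$. In coordinates, $\Phi$ adds $b\log|e_i/e_d|$ to $u^{(i)}$. Its derivative is $I-b\,v(\nabla z)^\top$ with $v_i=1/e_i-1/e_d$. Differentiating (1) gives

$$\frac{\partial z}{\partial u^{(i)}}=\frac{\mu_ie_i^a}{a\sum_{i'}\mu_{i'}e_{i'}^{a-1}} .$$

By (1) again, $\sum_i\mu_ie_i^a(1/e_i-1/e_d)=\sum_i\mu_ie_i^{a-1}$. Thus $\langle v,\nabla z\rangle=1/a$, and the determinant is $1-b/a=-J$. ∎

**Proof of Lemma 3.** The map $w_0\mapsto u_0$ is a submersion outside a null set, so it suffices to treat almost every $u_0$. By Lemma 2, for every $\omega\in\mathcal A^k$ and every Borel set $B$,

$$\operatorname{vol}\{u_0:\omega_k=\omega,\ u_k\in B\}\le J^{-k}\operatorname{vol}(B). \tag{10}$$

In particular, almost every orbit stays in $\bigcup_iU_i$ forever. We apply the Borel–Cantelli lemma twice.

First, choose $\gamma>0$ with $Ke^{2\gamma(d-1)}<J$. By (10), for almost every $u_0$ and all large $k$,

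$$\omega_k\in W_k\ \Longrightarrow\ \|u_k\|_\infty>e^{2\gamma k}. \tag{11}$$

Second, let

$$B_n=\Big\{\|u\|_\infty\le n^2,\ \min_{1<i<d}|\ell_i(u)|\le e^{-n/3}\Big\},$$

which is empty if $d=2$. By (8) and (10), the points $u_0$ with $u_\tau\in B_n$ for some $\tau\le\sqrt n$ have volume at most $C(\sqrt n+1)|\mathcal A|^{\sqrt n}n^{2d}e^{-n/3}$. This is summable. So for almost every $u_0$ and all large $n$,

$$u_\tau\notin B_n\qquad\text{for all }\tau\le\sqrt n. \tag{12}$$

Fix $u_0$ with both properties, and a large $k$ with $\omega_k\in W_k$. Let $\delta=|z_\tau-\lambda_i|$ be the smallest distance from one of $z_0,\dots,z_{k-1}$ to $\Lambda$, and put $n=\lfloor\log(1/\delta)\rfloor$.

Each of the first $k$ rounds moves $u$ by at most $b\log(D/\delta)$ in the maximum norm. By (11), $n\ge e^{2\gamma k}/(Ck)$. For large $k$ this implies $\tau\le\sqrt n$ and $\|u_\tau\|_\infty\le\|u_0\|_\infty+Ckn\le n^2$.

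Let $y$ be the fraction of the mass of $p_\tau$ that lies outside $\lambda_i$. We claim that $y\le\sqrt\delta$. By (1) and $|z_\tau-\lambda_i|=\delta$,

$$\Big|\sum_\lambda p_\tau(\lambda)(\lambda-\lambda_i)^a\Big|\le C\delta|p_\tau|,\qquad\text{whereas}\qquad\sum_\lambda p_\tau(\lambda)|\lambda-\lambda_i|^a\ge\frac{y|p_\tau|}C .$$

Suppose $y>\sqrt\delta$. If $i\in\{1,d\}$, the two left sides are equal, which is impossible for small $\delta$. If $1<i<d$, we get $|\ell_i(u_\tau)|\le C\sqrt\delta\le e^{-n/3}$, contradicting (12). This proves the claim.

It follows that $|p_{\tau+1}|\le C(y+\delta^b)|p_\tau|\le Ce^{-n/2}|p_\tau|$. Every other round multiplies the mass by at most $C$, so $|p_k|\le C^ke^{-n/2}|p_0|$. The lower bound on $n$ now gives $\|w_k\|\le\exp(-e^{\gamma k})$ for large $k$. ∎

### B.2 From step sizes to rates

**Proof of Lemma 4.** Let $\sigma=(1-\alpha/\theta)^b$ and $x_k(\lambda)=p_k(\lambda)\sigma^{-N_k}$. We show that $x_k(\lambda)$ is bounded, by induction from the smallest eigenvalue upward.

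If $z_k\ge\lambda$, then $(1-\lambda/z_k)^b\le(1-\alpha/z_k)^b\le\sigma^{N_{k+1}-N_k}$. Hence $x_{k+1}(\lambda)\le x_k(\lambda)$. For $\lambda=\alpha$ this is the only case.

If $z_k<\lambda$, then (7) gives $x_{k+1}(\lambda)\le C\sigma^{-1}\max_{\lambda'<\lambda}x_k(\lambda')$. This is bounded by the induction hypothesis. ∎

**Proof of Lemma 5.** Suppose $\rho:=\rho(w_0)>\max(\rho_G,\rho_\circ)$. Call a nonnegative sequence $x_k$ *negligible* if $\limsup_kx_k^{1/(bk)}<\rho$. We show that $G^{l,r}_k$ is negligible for every pair $l<r$, by induction on decreasing $r-l$. Then $\min(p_k(l),p_k(r))\le G_k^{l,r}$ is negligible as well.

The pair $(\alpha,L)$ is covered by $\rho_G<\rho$. For any other pair there are three kinds of rounds.

- If $l<z_k<r$, then $G^{l,r}_{k+1}\le\rho_\circ^b\,G^{l,r}_k$ by (3).
- If $z_k\le l$, then $p_{k+1}(r)\le C\max_{\lambda<l}\min(p_k(\lambda),p_k(r))$ by (7).
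- If $z_k\ge r$, then $p_{k+1}(l)\le C\max_{\lambda>r}\min(p_k(l),p_k(\lambda))$ by (7).

In the last two cases the right side is negligible by the induction hypothesis. The other mass appearing in $G^{l,r}_{k+1}$ is at most $|p_{k+1}|$, and a weighted geometric mean of $|p_{k+1}|$ and a negligible sequence is negligible. So in every round

$$G^{l,r}_{k+1}\le\max\big(\rho_\circ^b\,G^{l,r}_k,\ x_k\big)$$

for one negligible sequence $x_k$. Since $\rho_\circ<\rho$, the sequence $G^{l,r}_k$ is negligible.

Finally, (7) gives $|p_{k+1}|\le C\max_{l<r}\min(p_k(l),p_k(r))$. So $|p_k|$ is negligible, contradicting the definition of $\rho$. ∎

### B.3 Proof of Theorem 5

**Part 1.** Inequality (3) gives $\rho_G\le\rho_*$. Apply Lemma 5.

**Part 2.** Let $\bar z=(L+\alpha)/2$ and $\Lambda'=\Lambda\setminus\{\bar z\}$. Put

$$r_0=\tfrac12\operatorname{dist}(\bar z,\Lambda'),\qquad\chi=\tfrac12(r_0/D)^b,\qquad\mathcal I=(\bar z-\chi r_0,\ \bar z+\chi r_0).$$

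Let $A_0$ be the set of $u\in\bigcup_iU_i$ with $z(u)\in\mathcal I$ and $\mu(\bar z)\le\chi\,\mu(\Lambda')$. The second condition is automatic unless $\bar z$ is an eigenvalue. We need two properties of $A_0$.

*(i) If $u_{\tau-1},u_\tau\in\bigcup_iU_i$ and $z_{\tau-1},z_\tau\in\mathcal I$, then $u_\tau\in A_0$.* Let $\mu=p_{\tau-1}$ and $\mu'=\Phi(\mu)$. Then $\mu'(\bar z)\le(\chi r_0)^cV(\mu)$. Summing over a side of $z(\mu)$ that does not contain $\bar z$ gives $\mu'(\Lambda')\ge r_0^cV(\mu)$. The ratio is at most $\chi^c\le\chi$.

*(ii) $\Phi$ is injective on $A_0$.* Suppose two distinct points of $A_0$ have the same image, and scale them so that $\Phi(\mu)=\Phi(\tilde\mu)=\mu'$. By Lemma 2 they lie in different cells. So $\bar z\in\Lambda$, and we may assume $z:=z(\mu)<\bar z<\tilde z:=z(\tilde\mu)$.

Let $h(y)=\sum_{\lambda\in\Lambda'}\mu'(\lambda)(\lambda-y)^{-c}$. On $\mathcal I$ we have $h'\ge D^{-c-1}\mu'(\Lambda')$. By (9),

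$$|h(z)|=\mu(\bar z)|\bar z-z|^a\le\chi\,r_0^{-b}\mu'(\Lambda')\,D^{a-1}|\bar z-z| ,$$

and the corresponding bound holds at $\tilde z$. Comparing the resulting lower and upper bounds on $h(\tilde z)-h(z)$ gives $D^{-c-1}\le\chi r_0^{-b}D^{a-1}$. This contradicts the choice of $\chi$.

Apply Lemma 3 to the partition formed by $A_0$ and the sets $U_i\setminus A_0$. Let $W_k$ be the words with at most $\varepsilon_0k$ letters other than $A_0$. For any $x\in(0,1)$, giving weight $x$ to each such letter shows that

$$|W_k|\le\big(x^{-\varepsilon_0}(1+dx)\big)^k .$$

Since $J>1$, we can choose $x$, and then $\varepsilon_0\in(0,1)$, so that the base is below $J$.

For almost every $w_0$ and all large $k$, either $\|w_k\|\le\exp(-e^{\gamma k})$, or more than $\varepsilon_0k$ of the first $k$ states lie outside $A_0$. In the first case $G_k^{\alpha,L}\le|p_k|$ is doubly exponentially small. In the second case, (i) shows that at least $(\varepsilon_0k-1)/2$ of these rounds have $z_\tau\notin\mathcal I$.

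By (3), $\psi_0:=\max_{[\alpha,L]\setminus\mathcal I}\psi_{\alpha,L}<\rho_*$. Hence

$$\rho_G\le\rho_*^{1-\varepsilon_0/2}\,\psi_0^{\varepsilon_0/2}<\rho_* ,$$

and Lemma 5 finishes this part.

**Part 3.** Take $\mathcal A=\{U_1,\dots,U_{d-1}\}$. Let $W_k$ be the words with at most $\varepsilon k$ letters outside $\{U_1,\dots,U_j\}$. Put $\Delta=J-j$ and $x=\Delta/(2d)<1$. The same weighting gives $|W_k|\le K^k$ with

$$K=x^{-\varepsilon}(j+dx)=J\,e^{\Delta/(2J)}\Big(1-\frac\Delta{2J}\Big)<J .$$

By Lemma 3, for almost every $w_0$ and all large $k$, either $\|w_k\|\le\exp(-e^{\gamma k})$, or more than $\varepsilon k$ rounds $\tau<k$ have $z_\tau<\lambda_{j+1}$. Since $j<J\le d-1$, we have $\lambda_{j+1}>\alpha$. Lemma 4 with $\theta=\lambda_{j+1}$ gives $\rho(w_0)\le(1-\alpha/\lambda_{j+1})^\varepsilon$.

**Part 4.** Apply Lemma 3 with $\mathcal A=\{U_1,\dots,U_{d-1}\}$, $W_k=\mathcal A^k$ and $K=d-1<J$. ∎
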